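# Semidefinite optimization of the quantum relative entropy of channels with polylogarithmically many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives semidefinite programs that bound the energy-constrained relative entropy of two finite-dimensional quantum channels from below and from above within $\varepsilon$, whenever their max-relative entropy is at most $\ln\lambda$. The programs of Koßmann and Wilde [arXiv:2410.16362] do this with $O(\sqrt{\lambda/\varepsilon})$ terms. Ours have at most
$$\frac{1}{2\pi^2}\ln\frac1\varepsilon\,\ln\frac\lambda\varepsilon+O\Big(\ln\frac\lambda\varepsilon\Big)$$
terms. Each term consists of two matrix inequalities of twice the order of a Choi matrix, and the program for the upper bound remains affine in both Choi matrices. We also prove two converses for restricted classes of programs, valid for $\lambda\ge8$ as $\varepsilon\to0$. The leading constant is optimal among rational approximations of $x\ln x$, and no nonnegative combination of our terms with those of Koßmann and Wilde saves more than a factor $2+o(1)$.

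## I. Introduction

The quantum relative entropy $D(X\|Y)=\operatorname{tr}[X(\ln X-\ln Y)]$ governs asymmetric hypothesis testing between two states. Its extension to channels [4] is
$$D(\mathcal N\|\mathcal M)=\sup_{\rho_{A'A}}D\big(\mathcal N_{A\to B}(\rho_{A'A})\,\big\|\,\mathcal M_{A\to B}(\rho_{A'A})\big).$$
This quantity appears in channel discrimination, and its minimum over a set of free channels $\mathcal M$ measures the resources contained in $\mathcal N$ [5].

Koßmann and Wilde [1, Theorems III.1 and III.2] sandwiched it between two semidefinite programs (SDPs). Following [2], they discretize Frenkel's integral formula [3]. Accuracy $\varepsilon$ then takes $O(\sqrt{\lambda/\varepsilon})$ matrix variables, where $\ln\lambda$ is the max-relative entropy of the channels. This number is exponential both in the max-relative entropy and in the number of correct digits. Their programs have two useful features: the variables are no larger than the Choi matrices, and the upper bound is affine in the Choi matrices, so that $\mathcal M$ can itself be a variable.

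We keep both features and reduce the number of terms to $O(\ln(1/\varepsilon)\ln(\lambda/\varepsilon))$, with leading constant $1/(2\pi^2)$. For $\lambda\ge 8$ and $\varepsilon\to0$, we show that this constant is optimal among rational approximations. We also show that mixing our terms with those of [1] cannot improve the order, even if the terms are adapted to the instance. Neither converse applies to arbitrary SDPs.

There are two obstacles. First, no choice of grid in Frenkel's formula can improve on the rate $\varepsilon^{-1/2}$ (Section III-E). We use instead the quadratic variational formulas of Pusz and Woronowicz [6] and Kosaki [7], applied to the integral representation in [8]. Brown, Fawzi, and Fawzi [9] have used such formulas for semidefinite bounds on entropies. Second, the eigenvalue ratios of two noncommuting output states are not bounded by $\lambda$. We therefore need a scalar approximation on the whole half-line, with an error weight adapted to $\lambda$.

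The closest earlier results besides [1] concern states. Fawzi, Saunderson, and Parrilo [10] obtain rapidly convergent SDPs at the price of squaring the dimension. Faust and Fawzi [11, Theorem 5] announce, without proof, an SDP with $O(m)$ blocks of twice the dimension and error $O(m^{3/2}e^{-\pi\sqrt m})(\operatorname{tr}[X^2Y^{-1}]-1)$. For $X\le\lambda Y$ this means $m\approx\pi^{-2}\ln^2(\lambda/\varepsilon)$. Our bound holds for channels, is linear rather than quadratic in $\ln\lambda$, and has half the constant.

For channels, the programs of [1] have been applied to bosonic systems [12]. Liu and Hayashi [13] give an Arimoto–Blahut iteration with a posteriori certificates. Xu and Fang [14] give polynomial-time algorithms for many copies of channels of fixed dimension. To our knowledge, the number of terms in [1] has not been reduced in the literature.

Section II fixes notation. Section III contains the two programs and the converses. Section IV treats optimization over free channels, Section V gives two examples, and Section VI concludes. Two lemmas on grids are proved in the Appendix.

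## II. Preliminaries and notation

All Hilbert spaces are finite-dimensional, and constants in $O(\cdot)$ are absolute. We write $\operatorname{tr}^+$ for the trace of the positive part.

Let $\mathcal N_{A\to B}$ and $\mathcal M_{A\to B}$ be completely positive and trace-nonincreasing. Denote their unnormalized Choi matrices by $N$ and $M$, and put $\Delta=N-M$ and $d=d_Ad_B$. We assume throughout that
$$N\le\lambda M,\qquad\lambda\ge1 .$$
General completely positive maps reduce to this case on dividing both maps and $\varepsilon$ by a common factor.

Let $\mathcal C$ be the set of states $\rho$ on $A$ satisfying finitely many energy constraints $\operatorname{tr}[H_i\rho]\le E_i$, and assume that it is nonempty. As in [1], the quantity to be computed is
$$c^\star=\sup_{\rho\in\mathcal C}D(X\|Y),\qquad X=R^{1/2}NR^{1/2},\quad Y=R^{1/2}MR^{1/2},\quad R=\rho\otimes\mathbb 1_B. \tag{1}$$
Without energy constraints, $c^\star=D(\mathcal N\|\mathcal M)$ [4]. Note that $X\le\lambda Y$ and that both operators have trace at most one.

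Let $X=\sum_j\alpha_j|a_j\rangle\langle a_j|$ and $Y=\sum_i\beta_i|b_i\rangle\langle b_i|$ in orthonormal eigenbases. For $\phi:[0,\infty)\to\mathbb R$, the Petz divergence [15] is
$$D_\phi(X\|Y)=\sum_{i:\beta_i>0}\sum_j\beta_i\,|\langle b_i|a_j\rangle|^2\,\phi(\alpha_j/\beta_i).$$
It is linear and monotone in $\phi$. For $X\le\lambda Y$,
$$D_1=\operatorname{tr}Y,\qquad D_x=\operatorname{tr}X,\qquad D_{x\ln x}=D,\qquad D_{x^2}=\operatorname{tr}[X^2Y^{-1}]\le\lambda\operatorname{tr}X. \tag{2}$$
The inverse is taken on the support, and the inequality follows from $X^{1/2}Y^{-1}X^{1/2}\le\lambda\mathbb 1$.

A *grid* is a sequence $(n_k)_{k\in\mathbb Z}$ of nonnegative integers, finitely many of them nonzero. It cuts $[k,k+1]$ into $n_k$ equal *cells*, with no cell if $n_k=0$. Its *potential* is
$$U(y)=\sum_kn_k\int_k^{k+1}G(y-v)\,dv,\qquad G(v)=-2\ln\tanh\frac{|v|}4 .$$
The kernel $G$ enters through the identity
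$$\Big(\frac{\sqrt x-\sqrt{x'}}{\sqrt x+\sqrt{x'}}\Big)^2=e^{-G(\ln x-\ln x')}. \tag{3}$$

For integers $L\ge1$ and $\Lambda\ge0$, we use the $1$-Lipschitz profile
$$\Phi(y)=\max\{0,\min\{L,\ L+y,\ L+\Lambda-y\}\}.$$
For $\ln x\in[-L,\Lambda+L]$, it satisfies
$$e^{-\Phi(\ln x)}=e^{-L}\max\{1/x,\ 1,\ e^{-\Lambda}x\}. \tag{4}$$

## III. Main result: Short programs for the quantum relative entropy of channels

### A. Preliminary comments on rational approximation

Partial fractions give
$$x\ln x=x-1+(x-1)^2f(x),\qquad f(x)=\int_0^\infty\frac{d\mu(t)}{x+t},\qquad d\mu(t)=\frac{t\,dt}{(1+t)^2}.$$
We replace $f$ by a multipoint Padé approximant. Estimating such approximants by Blaschke products is classical [16], [17]. Sharp rates at endpoint singularities [18] and linearly tapered point densities [19] are also known. What we need in addition is a weighted estimate that is uniform in $\Lambda$.

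**Proposition III.1.** *For integers $L\ge1$ and $\Lambda\ge0$, there are*
$$r\le\frac{L(L+\Lambda+1)}{2\pi^2}+2\Lambda+4L+2 \tag{5}$$
*nodes $t_k>0$ and weights $w_k\ge0$ such that $f_r(x)=\sum_{k=1}^rw_k/(x+t_k)$ satisfies*
$$0\le f(x)-f_r(x)\le202\,e^{-L}\,\frac{\max\{1,\ x,\ e^{-\Lambda}x^2\}}{(1+x)^2}\qquad\text{for all }x\ge0. \tag{6}$$

*Proof.* Take the grid $n_k=\lceil\max_{[k,k+1]}\Phi/(2\pi^2)\rceil$, whose cells cover $[-L,\Lambda+L]$. Let $y_1,\dots,y_m$ be the endpoints of its cells. Let $y_{m+1},\dots,y_r$ list the integers of $[-L,\Lambda+L]$ a second time. The maxima of $\Phi$ on the $\Lambda+2L$ unit intervals sum to $L(L+\Lambda+1)$, which gives (5).

Put $x_j=e^{y_j}$ and $\Omega(t)=\prod_{j=1}^r(t+x_j)$. Let $\mathcal V$ be the space of functions $p/\Omega$ with $p$ a real polynomial of degree less than $r$. Its elements are bounded on $[0,\infty)$ and decay at least as fast as $1/t$, so the integrals below converge. By simultaneous diagonalization, $\mathcal V$ has a basis $g_1,\dots,g_r$ with
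$$\int g_kg_l\,d\mu=\delta_{kl},\qquad\int t\,g_kg_l\,d\mu=t_k\delta_{kl},\qquad t_k>0.$$
Set $w_k=(\int g_k\,d\mu)^2$. Then $f_r(x)=\max_{g\in\mathcal V}\int(2g-(x+t)g^2)\,d\mu$, and therefore
$$f(x)-f_r(x)=\min_{g\in\mathcal V}\int\big(1-(x+t)g(t)\big)^2\frac{d\mu(t)}{x+t}\ \ge0 .$$

For the upper estimate, continuity lets us assume that $x>0$ differs from all $x_j$. Every real function $h=q/\Omega$ with $\deg q\le r$ and $h(-x)=1$ has the form $1-(x+t)g$ with $g\in\mathcal V$. For each such $h$,
$$f(x)-f_r(x)\le\int h(t)^2\,\frac{d\mu(t)}{x+t}. \tag{7}$$

If $x<a:=e^{-L}$, take $h=(a-x)/(t+a)$. Since $d\mu/(x+t)\le dt$, the integral is at most $a$. If $x>a:=e^{\Lambda+L}$, take $h=(x-a)t/(x(t+a))$. Since $d\mu/(x+t)\le dt/t^2$, the integral is at most $1/a$. In both cases (6) follows.

It remains to treat $a<x<ea$, where $a=e^k$ and $-L\le k<\Lambda+L$. We take $h=h_1h_2$, where $h_1$ is uniformly small and $h_2$ localizes the integral near $t=x$.

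Let $b(z)=\prod_{j\le m}(\sqrt{x_j}-z)/(\sqrt{x_j}+z)$. The function $b+1/b$ is even in $z$. As a function $\chi$ of $t=-z^2$, it is a real polynomial of degree at most $m$ divided by $\prod_{j\le m}(t+x_j)$. For $t\ge0$ we have $|b|=1$, so $|\chi(t)|\le2$. Moreover, $|\chi(-x)|\ge1/|b(\sqrt x)|$. Put $h_1=\chi/\chi(-x)$ and $y=\ln x$. By (3) and Lemma A.1(a) and (c), for $t\ge0$,
$$h_1(t)^2\le4\exp\Big(-\sum_{j\le m}G(y-y_j)\Big)\le4e^{4-U(y)}\le4e^{6-\Phi(y)}.$$

The second factor uses two of the repeated points:
$$h_2(t)=\frac{(x-a)(ea-x)}{x}\cdot\frac{t}{(t+a)(t+ea)},\qquad h_2(-x)=1.$$
The first fraction is at most $(\sqrt e-1)^2a\le a/2$. Also $t+a\ge(a/x)(t+x)$ and $t+ea\ge t+x$. Hence $0\le h_2(t)\le xt/(2(x+t)^2)$. Using $(1+x)/(1+t)\le(x+t)/t$, we get
$$\int h_2^2\,\frac{d\mu}{x+t}\le\frac1{4(1+x)^2}\int_0^\infty\frac{x^2t\,dt}{(x+t)^3}=\frac{x}{8(1+x)^2}.$$
Now (7), (4), and $e^6/2<202$ give (6). ∎

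The nodes and weights thus come from one generalized eigenvalue problem of order $r$, which does not involve the channels.

Next we represent the contribution of a single node. Write $\phi_t(x)=(x-1)^2/(x+t)$. As in [1], the square roots of $R$ are absorbed into the variables.

**Lemma III.2.** *Let $R\ge0$ and $t>0$, and put $X=R^{1/2}NR^{1/2}$ and $Y=R^{1/2}MR^{1/2}$. Then $D_{\phi_t}(X\|Y)$ is the maximum of*
$$2\operatorname{Re}\operatorname{tr}[\Delta W]-\operatorname{tr}[NP]-t\operatorname{tr}[MQ]$$
*over $d\times d$ matrices $W,P,Q$ with*
$$\begin{pmatrix}R&W\\W^\dagger&P\end{pmatrix}\ge0,\qquad\begin{pmatrix}Q&W\\W^\dagger&R\end{pmatrix}\ge0. \tag{8}$$
*It is also the infimum of $\operatorname{tr}[R(S+T)]$ over $d\times d$ matrices $K,S,T$ with*
$$\begin{pmatrix}S&K\\K^\dagger&N\end{pmatrix}\ge0,\qquad\begin{pmatrix}tM&\Delta-K\\\Delta-K^\dagger&T\end{pmatrix}\ge0. \tag{9}$$

*Proof.* Reversing the signs of the off-diagonal blocks in (9) preserves positivity. Pair the resulting matrices with those in (8) under the trace, and add. This gives
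$$\operatorname{tr}[R(S+T)]+\operatorname{tr}[NP]+t\operatorname{tr}[MQ]-2\operatorname{Re}\operatorname{tr}[\Delta W]\ge0 .$$
So the value of the first problem is at most that of the second. It suffices to show that both reach $D_{\phi_t}(X\|Y)$.

Define $Z$ by
$$\langle b_i|Z|a_j\rangle=\frac{\alpha_j-\beta_i}{\alpha_j+t\beta_i}\langle b_i|a_j\rangle, \tag{10}$$
with $0/0=0$. Then $ZX+tYZ=X-Y$. Since $\langle b_i|a_j\rangle=0$ whenever $\beta_i=0<\alpha_j$, we obtain
$$\operatorname{tr}[XZ^\dagger Z]+t\operatorname{tr}[YZZ^\dagger]=\operatorname{tr}[Z^\dagger(X-Y)]=\sum_{i,j}\frac{(\alpha_j-\beta_i)^2}{\alpha_j+t\beta_i}|\langle b_i|a_j\rangle|^2=D_{\phi_t}(X\|Y). \tag{11}$$
The choice $(W,P,Q)=R^{1/2}(Z,\,Z^\dagger Z,\,ZZ^\dagger)R^{1/2}$ satisfies (8) and has objective value (11). If $R>0$, the choice
$$(K,S,T)=R^{-1/2}(ZX,\ ZXZ^\dagger,\ tZ^\dagger YZ)R^{-1/2}$$
satisfies (9) and has the same value.

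For singular $R$, the infimum is at most the infimum for $R+\eta\mathbb 1$ with $\eta>0$, because $S,T\ge0$. The function $(\alpha-\beta)^2/(\alpha+t\beta)$ is continuous on $[0,\infty)^2$. By polynomial approximation, the sum in (11) is therefore continuous in $(X,Y)$. Letting $\eta\downarrow0$ completes the proof. ∎

### B. Lower bound on channel relative entropy

For $0<\varepsilon\le1/2$, take the nodes and weights of Proposition III.1 with
$$L=\lceil\ln(606/\varepsilon)\rceil,\qquad\Lambda=\lceil\ln\lambda\rceil .$$
By (5), their number satisfies
$$r\le\frac1{2\pi^2}\ln\frac1\varepsilon\,\ln\frac\lambda\varepsilon+O\Big(\ln\frac\lambda\varepsilon\Big). \tag{12}$$

**Theorem III.3 (Approximation from below).** *Let $\mathcal N$ and $\mathcal M$ be trace-nonincreasing completely positive maps with $N\le\lambda M$, where $\lambda\ge1$. Let $\mathcal C\ne\emptyset$ and $0<\varepsilon\le1/2$. With the $r$ nodes and weights above, the SDP*
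$$\begin{aligned}\ell=\sup\ \ &\operatorname{tr}[(\rho\otimes\mathbb 1_B)\Delta]+\sum_{k=1}^rw_k\Big(2\operatorname{Re}\operatorname{tr}[\Delta W_k]-\operatorname{tr}[NP_k]-t_k\operatorname{tr}[MQ_k]\Big)\\ \text{s.t.}\ \ &\rho\in\mathcal C,\qquad\begin{pmatrix}\rho\otimes\mathbb 1_B&W_k\\W_k^\dagger&P_k\end{pmatrix}\ge0,\quad\begin{pmatrix}Q_k&W_k\\W_k^\dagger&\rho\otimes\mathbb 1_B\end{pmatrix}\ge0\quad(1\le k\le r)\end{aligned} \tag{13}$$
*satisfies $c^\star-\varepsilon\le\ell\le c^\star$.*

*Proof.* For fixed $\rho$, the maximizations for different $k$ are independent. By Lemma III.2 and (2), the resulting value is $D_\phi(X\|Y)$, where
$$\phi(x)=x-1+(x-1)^2f_r(x). \tag{14}$$
By (6),
$$0\le x\ln x-\phi(x)\le202\,e^{-L}(1+x+x^2/\lambda).$$
Applying (2) once more gives $0\le D(X\|Y)-D_\phi(X\|Y)\le606\,e^{-L}\le\varepsilon$. This holds for every $\rho$, so we may take the supremum over $\mathcal C$. ∎

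### C. Upper bound on channel relative entropy

The second half of Lemma III.2 gives a minimization. The minimax step is the same as in [1, Theorem III.2].

**Theorem III.4 (Approximation from above).** *Under the assumptions of Theorem III.3, and with the same nodes and weights, the SDP*
$$\begin{aligned}u=\inf\ \ &\varepsilon+\xi+\sum_i\eta_iE_i\\ \text{s.t.}\ \ &\xi\in\mathbb R,\quad\eta_i\ge0,\qquad\xi\mathbb 1_A+\sum_i\eta_iH_i\ge\operatorname{tr}_B\Big[N-M+\sum_{k=1}^rw_k(S_k+T_k)\Big],\\ &\begin{pmatrix}S_k&K_k\\K_k^\dagger&N\end{pmatrix}\ge0,\quad\begin{pmatrix}t_kM&N-M-K_k\\N-M-K_k^\dagger&T_k\end{pmatrix}\ge0\quad(1\le k\le r)\end{aligned} \tag{15}$$
*satisfies $u=\ell+\varepsilon$, and hence $c^\star\le u\le c^\star+\varepsilon$. Its constraints are jointly affine in $N$, $M$, and the variables.*

*Proof.* Let $F_A$ denote the partial trace in (15). By Lemma III.2,
$$\ell=\sup_{\rho\in\mathcal C}\ \inf_{K_k,S_k,T_k}\operatorname{tr}[\rho F_A].$$
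The inner feasible set is nonempty, convex, and independent of $\rho$. The set $\mathcal C$ is compact and convex, and the objective is affine in each group of variables. Sion's theorem [20] therefore allows us to exchange the two optimizations.

For fixed $F_A$, SDP duality gives
$$\max_{\rho\in\mathcal C}\operatorname{tr}[\rho F_A]=\inf\Big\{\xi+\sum_i\eta_iE_i:\ \eta_i\ge0,\ \ \xi\mathbb 1_A+\sum_i\eta_iH_i\ge F_A\Big\}.$$
There is no gap, because $\mathcal C$ is nonempty and the minimization is strictly feasible for $\eta_i=1$ and large $\xi$. Thus $\ell=u-\varepsilon$. ∎

### D. Converse bounds on the number of terms

States are channels with $d_A=1$, so it is enough to prove converses for states. In this subsection, $\lambda\ge8$ and $0<\varepsilon\le e^{-3}$, and $\Phi$ is defined with
$$L=\lfloor\ln(1/\varepsilon)\rfloor,\qquad\Lambda=\lfloor\ln\lambda\rfloor .$$
For a given grid, $y_1,\dots,y_J$ now denote the midpoints of its cells. We put $x_j=e^{y_j}$ and $\omega(x)=\prod_j(x-x_j)$, and we write $m_j=n_k$ when $y_j\in[k,k+1]$.

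By (14), the first converse covers every choice of $r$ nodes and weights in our programs. Its second step is a divided-difference argument of a kind that is classical in rational approximation.

**Theorem III.5 (Optimal constant for rational approximations).** *Let $\lambda\ge8$ and $0<\varepsilon\le e^{-3}$. Let $\phi=p/q$, where $p$ and $q$ are real polynomials with $\deg p\le r+1$ and $\deg q\le r$, and $q$ has no zero in $[0,\infty)$. If $|D_\phi(X\|Y)-D(X\|Y)|\le\varepsilon$ for all qubit states with $X\le\lambda Y$, then*
$$r\ge\frac1{2\pi^2}\ln\frac1\varepsilon\,\ln\frac\lambda\varepsilon-O\Big(\ln\frac\lambda\varepsilon\Big).$$

*Proof.* Adding a multiple of $x-1$ to $\phi$ preserves the degree bounds and does not change $D_\phi$ on states. So we may assume $\phi(0)=0$. Then $\phi(x)/x=p_1(x)/q(x)$ with $\deg p_1\le r$. Put $\delta(x)=\phi(x)/x-\ln x$.

We first bound $\delta$ pointwise. Let $Y=\operatorname{diag}(1/x,1/x')$ with $1/x+1/x'=1$, and let $X$ be the pure state with amplitudes $\sqrt\nu$ and $\sqrt{1-\nu}$. The hypothesis gives
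$$|\nu\delta(x)+(1-\nu)\delta(x')|\le\varepsilon\qquad\text{whenever}\quad\nu x+(1-\nu)x'\le\lambda .$$
Taking $\nu=1$ shows that $|\delta|\le\varepsilon$ on $[1,\lambda]$. For $x>\lambda$ we have $x'\le2$, so $\nu=\lambda/(2x)$ is admissible, and $|\delta(x)|\le4\varepsilon x/\lambda$.

For $0<x<1$, take $Y=\mathbb 1/2$ and $X=\operatorname{diag}(x/2,1-x/2)$. Then $|x\delta(x)+(2-x)\delta(2-x)|\le2\varepsilon$, so $|\delta(x)|\le4\varepsilon/x$. By (4),
$$|\delta(e^y)|\le4e^{-\Phi(y)}\qquad(-L\le y\le\Lambda+L).$$

Now take the grid $n_k=\lfloor\min_{[k,k+1]}(\Phi-4)_+/\pi^2\rfloor$. It has
$$J\ge\frac{L(L+\Lambda-1)}{\pi^2}-2(\Lambda+2L) \tag{16}$$
cells. At each midpoint $\Phi>4$, so Lemma A.1(c) gives $U(y_j)/2\le\Phi(y_j)-2$. Hence
$$|\delta(x_j)|\le4e^{-2}e^{-U(y_j)/2}. \tag{17}$$

Suppose that $J\ge2r+2$, and put $\gamma_j=q(x_j)^2/\omega'(x_j)$. Both $q^2$ and $p_1q$ have degree at most $J-2$, so their divided differences at $x_1,\dots,x_J$ vanish. That is,
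$$\sum_j\gamma_j=0,\qquad\sum_j\gamma_j\,\phi(x_j)/x_j=0.$$
Integrating the expansion $q(x)^2/\omega(x)=\sum_j\gamma_j/(x-x_j)$ over the negative half-line therefore gives
$$I:=\int_0^\infty\frac{q(-t)^2}{|\omega(-t)|}\,dt=\Big|\sum_j\gamma_j\ln x_j\Big|=\Big|\sum_j\gamma_j\delta(x_j)\Big| .$$
By (17) and Lemma A.2(a), $I\le4e^{-2}I$. This is impossible, since $0<I<\infty$ and $4e^{-2}<1$. Thus $J\le2r+1$, and (16) gives the claim. ∎

For states, the programs of [1] evaluate a constant plus a sum of terms $\operatorname{tr}^+[\alpha X+\beta Y]$. We call
$$\widetilde D=w_0+\sum_{k=1}^rw_k\Psi_k,\qquad w_0\in\mathbb R,\quad w_1,\dots,w_r\ge0,$$
a *mixed rule with $r$ terms* if each $\Psi_k(X\|Y)$ is either $\operatorname{tr}^+[\alpha X+\beta Y]$ with $\alpha,\beta\in\mathbb R$ or $D_{\phi_t}(X\|Y)$ with $t>0$. The next theorem gives a single pair of states that is hard for all mixed rules.

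**Theorem III.6 (Optimal order for mixed rules).** *Let $\lambda\ge8$ and $0<\varepsilon\le e^{-3}$. There are states $X\le\lambda Y$, in dimension $O(\ln(1/\varepsilon)\ln(\lambda/\varepsilon))$, with the following property. Suppose that a mixed rule with $r$ terms satisfies $\widetilde D(X\|Y)\ge D(X\|Y)-\varepsilon$, and that $\widetilde D(X\|Y')\le D(X\|Y')+\varepsilon$ for all states $Y'$ with $X\le\lambda Y'$. Then*
$$r\ge\frac1{2\pi^2}\ln\frac1\varepsilon\,\ln\frac{\lambda}{\sqrt\varepsilon}-O\Big(\ln\lambda+\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon\Big).$$

*Proof.* We will take $X$ pure and $Y>0$. We first claim that for any such pair there is $V\ge0$, of rank at most $r$, with
$$\widetilde D(X\|Y')\ge\widetilde D(X\|Y)-\operatorname{tr}[V(Y'-Y)] \tag{18}$$
for all states $Y'$ with $X\le\lambda Y'$. It suffices to treat a single term.

On states, $\operatorname{tr}^+[\alpha X+\beta Y]$ is a constant plus a nonnegative multiple of $\operatorname{tr}^+[X-sY]$ for some $s>0$. For the latter function, let $V$ be $s$ times the projection onto the positive part of $X-sY$. This has rank at most one, because $X$ is pure.

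For $D_{\phi_t}$, take $Z$ from (10). Use $(Z,Z^\dagger Z,ZZ^\dagger)$ as a feasible point in Lemma III.2 with $R=\mathbb 1$, $N=X$, and $M=Y'$. The coefficient of $Y'$ in the objective is $\mathbb 1/t-V$, where
$$V=t\,(Z+\mathbb 1/t)(Z+\mathbb 1/t)^\dagger .$$
By (10), $Z+\mathbb 1/t$ vanishes on $\ker X$, so $V$ has rank at most one. Since $\operatorname{tr}Y'=\operatorname{tr}Y$, this proves (18).

We now construct the pair. Take the grid with $n_k=\lfloor\min_{[k,k+1]}\Phi/(2\pi^2)\rfloor$ for $k\ge\ln L$, and $n_k=0$ otherwise. It occupies at most $\Lambda+L$ unit intervals, and
$$J\ge\frac{L(\Lambda+L/2)}{2\pi^2}-O(\Lambda+L\ln L),\qquad\sum_j\frac1{x_j}\le\frac L{2\pi^2}\sum_{k\ge\ln L}e^{-k}<\frac14. \tag{19}$$
Put
$$\nu_j=\frac{e^{\Phi(y_j)-L}}{2(\Lambda+L)m_j}=\frac{\min\{1,e^\Lambda/x_j\}}{2(\Lambda+L)m_j}\qquad(1\le j\le J).$$
Then $\sum_j\nu_j\le1/2$ and $\sum_j\nu_jx_j\le\lambda/2$. Let $\nu_0=1-\sum_{j\ge1}\nu_j$. In the space with orthonormal basis $|*\rangle,|0\rangle,\dots,|J\rangle$, define
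$$X=|\psi\rangle\langle\psi|,\quad|\psi\rangle=\sum_{j=0}^J\sqrt{\nu_j}\,|j\rangle,\qquad Y=\operatorname{diag}\Big(\beta_*,\frac14,\frac1{x_1},\dots,\frac1{x_J}\Big),$$
where $\beta_*>1/2$ normalizes $Y$. Since $\langle\psi|Y^{-1}|\psi\rangle\le4+\lambda/2\le\lambda$, we have $X\le\lambda Y$.

Consider the operator
$$C=Y^{1/2}\int_0^\infty(Y+s)^{-1}X(Y+s)^{-1}\,ds\;Y^{1/2}.$$
Substituting $s=1/t$ gives, for $1\le j,l\le J$,
$$C_{jl}=\sqrt{\nu_j\nu_l}\int_0^\infty\frac{\sqrt{x_jx_l}\,dt}{(t+x_j)(t+x_l)} .$$
Lemma A.1(c) gives $U\le\Phi+2$. By Lemma A.2(b) and $e^{-L}\ge\varepsilon$, every unit vector $c$ in $\mathcal K=\operatorname{span}\{|1\rangle,\dots,|J\rangle\}$ satisfies
$$\langle c|C|c\rangle\ge2\sum_jm_je^{-U(y_j)}\nu_j|c_j|^2\ge\frac{e^{-2}\varepsilon}{\Lambda+L}. \tag{20}$$

Finally, we increase $Y$ in the directions that $V$ does not detect. Let $\Pi$ project onto $\mathcal K\cap\ker(VY^{1/2})$, so that $\operatorname{rank}\Pi\ge J-r$. Put
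$$\Sigma=Y^{1/2}\Pi Y^{1/2},\qquad Y'=Y+\Sigma-\operatorname{tr}[\Sigma]\,|*\rangle\langle*| .$$
By (19), $Y'$ is a state. The coordinate $*$ forms a separate block on which $X$ vanishes. Hence $X\le\lambda Y'$ and $D(X\|Y')=D(X\|Y+\Sigma)$. Also $\operatorname{tr}[V(Y'-Y)]\le0$, because $V\Sigma=0$ and $V\ge0$. So (18) and the hypotheses give
$$\operatorname{tr}\big[X\big(\ln(Y+\Sigma)-\ln Y\big)\big]\le2\varepsilon. \tag{21}$$

On the other hand, the resolvent identity gives
$$\ln(Y+\Sigma)-\ln Y=\int_0^\infty(Y+s)^{-1}\big[\Sigma-\Sigma(Y+\Sigma+s)^{-1}\Sigma\big](Y+s)^{-1}\,ds .$$
The bracket is at least $\Sigma/2$, since
$$\Sigma(Y+\Sigma+s)^{-1}\Sigma\le\Sigma(Y+\Sigma)^{-1}\Sigma=Y^{1/2}\Pi(\mathbb 1+\Pi)^{-1}\Pi Y^{1/2}=\Sigma/2 .$$
Thus the left side of (21) is at least $\operatorname{tr}[C\Pi]/2$. With (20), this yields $J-r\le4e^2(\Lambda+L)$, and (19) completes the proof. ∎

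### E. Discussion

As $\varepsilon\to0$, uniformly in $\lambda\ge8$, the bound (12) is within a factor $1+o(1)$ of Theorem III.5 and within a factor $2+o(1)$ of Theorem III.6. The proof of the latter uses the form of the rule only through (18). It therefore applies to any approximation with a supporting operator $V\ge0$ of rank at most $r$ at the pair constructed there.

The terms of [1] alone do much worse. Take $X=\operatorname{diag}(1,0)$ and $Y=\operatorname{diag}(\beta,1-\beta)$ with $\beta\in[1/2,1]$. A fixed sum of $r$ positive-part terms is affine in $\beta$ on some interval of length at least $1/(2r+2)$. The function $D(X\|Y)=-\ln\beta$ has second derivative at least one. So the error is at least $1/(64(r+1)^2)$ somewhere on that interval, whatever the grid.

For $\Lambda=0$, Proposition III.1 gives uniform error $O(e^{-\pi\sqrt{2m}})$ with at most $m$ nodes. This is the rate that Faust and Fawzi conjecture for the relative entropy after [11, Theorem 5]. For this special case one could also start from Pekarskii's estimates [18].

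## IV. Applications in resource theories of channels

Because (15) is affine in $M$, the second channel can be optimized in the same program. A value of $\lambda$ must be fixed before the optimal channel is known, and one free channel suffices to supply it. Write $c^\star(\mathcal M)$ for (1).

**Corollary IV.1.** *Let $\mathcal N$ be a channel, let $\mathcal C\neq\emptyset$, and let $0<\varepsilon\le1/2$. Let $\mathcal F$ be a convex, SDP-representable set of channels containing a channel whose Choi matrix $M_0$ satisfies $N\le\lambda_0M_0$. Take $\lambda=2\lambda_0/\varepsilon$ in (15), and let $M$ vary subject to $\mathcal M\in\mathcal F$ and $N\le\lambda M$. The resulting SDP has $r=O(\ln(1/\varepsilon)\ln(\lambda_0/\varepsilon))$ terms, and its value $u_{\mathcal F}$ satisfies*
$$0\le u_{\mathcal F}-\inf_{\mathcal M\in\mathcal F}c^\star(\mathcal M)\le2\varepsilon .$$

*Proof.* The first inequality follows from Theorem III.4. For the second, take $\mathcal M\in\mathcal F$ and put $M'=(1-\varepsilon/2)M+(\varepsilon/2)M_0$. This is the Choi matrix of a channel $\mathcal M'\in\mathcal F$, and $N\le\lambda M'$. Operator monotonicity of the logarithm gives
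$$c^\star(\mathcal M')\le c^\star(\mathcal M)-\ln(1-\varepsilon/2)\le c^\star(\mathcal M)+\varepsilon.$$
Now apply Theorem III.4 to $\mathcal M'$. ∎

If $\mathcal F$ contains the completely depolarizing channel, then $\lambda_0=d_Ad_B$ works, since $N\le d_A\mathbb 1$. This covers PPT channels, $k$-extendible channels, and replacer channels. In these cases $O(\ln(1/\varepsilon)\ln(d/\varepsilon))$ terms suffice for every channel $\mathcal N$, in addition to the constraints describing $\mathcal F$.

## V. Examples

Consider the qubit channels $\mathcal N(\rho)=0.4\rho+0.6\sigma_z\rho\sigma_z$ and $\mathcal M(\rho)=0.99\rho+0.01\operatorname{tr}[\rho]\mathbb 1/2$, from the family studied in [1]. Here $\lambda=240$. For $\varepsilon=10^{-12}$ we have $L=35$ and $\Lambda=6$, so (5) gives $r\le228$. The grid in [1] has step $\sqrt{8\varepsilon t}$ at the point $t$, and so needs more than $5\times10^6$ points to cover $[1,240]$. These figures compare program sizes only. We have not studied floating-point behavior.

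For the tensor powers $\mathcal N^{\otimes n}$ and $\mathcal M^{\otimes n}$, the parameter $\lambda$ becomes $\lambda^n$. At fixed accuracy, the bound of [1] on the number of terms grows as $\lambda^{n/2}$, whereas (12) grows linearly in $n$.

## VI. Conclusion

When the max-relative entropy of two channels is at most $\ln\lambda$, their relative entropy can be bounded on both sides within $\varepsilon$ using $O(\ln(1/\varepsilon)\ln(\lambda/\varepsilon))$ matrix inequalities of order $2d_Ad_B$. The programs still allow energy constraints and optimization over free channels. For $\lambda\ge8$ and $\varepsilon\to0$, the number of terms has the optimal constant among rational approximations and the optimal order among mixed rules.

Two questions remain. One is whether the factor of up to two between (12) and Theorem III.6 can be removed. The other concerns nested constructions, such as the repeated square roots of [10], which our converses do not cover. We do not know whether they can give fewer terms while keeping blocks of order $O(d_Ad_B)$ and affine dependence on the Choi matrices.

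## Appendix: Technical lemmas

**Lemma A.1.** *Let $U$ be the potential of a grid $(n_k)$.*

*(a) If $y$ is interior to a cell, then $\sum_vG(y-v)\ge U(y)-4$, where $v$ runs over the distinct cell endpoints.*

*(b) If $y\in[k,k+1]$ is a cell midpoint, then $\sum_{v\ne y}G(y-v)\le U(y)-2\ln(8n_k)$, where $v$ runs over the cell midpoints.*

*(c) If $\Psi$ is $1$-Lipschitz, then $\big|\frac1{2\pi^2}\int G(y-v)\Psi(v)\,dv-\Psi(y)\big|\le2$ for all $y$.*

*Proof.* The function $G$ is even and positive, and $G'(v)=-1/\sinh(v/2)$ for $v>0$. Thus $G$ is decreasing and convex on $(0,\infty)$, with $|G'(v)|\le2/v$. Note that $U(y)$ is the sum, over all cells, of the average of $G(y-\cdot)$ on the cell.

(a) On a cell not containing $y$, convexity bounds the average by the mean of the two endpoint values. Let the cell containing $y$ have length $l$. For $0<|v|\le l$ we have $G(v)\le G(l)+2\ln(l/|v|)$, so the average on this cell is at most $G(l)+4$. Both of its endpoint values are at least $G(l)$. Summing over cells proves (a), since each endpoint belongs to at most two cells.

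(b) On every other cell, convexity bounds the midpoint value by the average. On the cell of $y$, the average is at least $G(1/(2n_k))\ge2\ln(8n_k)$.

(c) Expand $G(v)=4\sum_{j\text{ odd}}e^{-j|v|/2}/j$. Then
$$\int G=16\sum_{j\text{ odd}}j^{-2}=2\pi^2,\qquad\int|v|G(v)\,dv=32\sum_{j\text{ odd}}j^{-3}\le4\pi^2 ,$$
and the claim follows from the Lipschitz bound. ∎

**Lemma A.2.** *For a grid with $J\ge1$ cells, let $y_j$, $x_j$, $m_j$, and $\omega$ be as in Section III-D.*

*(a) Every polynomial $q$ with $2\deg q+2\le J$ satisfies*
$$\sum_j\frac{|q(x_j)|^2}{|\omega'(x_j)|}\,e^{-U(y_j)/2}\le\int_0^\infty\frac{|q(-t)|^2}{|\omega(-t)|}\,dt .$$

*(b) Every $c\in\mathbb C^J$ satisfies*
$$2\sum_jm_je^{-U(y_j)}|c_j|^2\le\int_0^\infty\Big|\sum_j\frac{c_j\sqrt{x_j}}{t+x_j}\Big|^2dt .$$

*Proof.* Put $z_j=\sqrt{x_j}$ and $p(z)=\prod_j(z+z_j)$. For $s\in\{1,2\}$ and a polynomial $q$ with $2\deg q+1\le sJ$, let
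$$h(z)=z\,q(z^2)/p(z)^s.$$
This function is bounded and analytic on the closed right half-plane, and $|h(\pm i\sqrt t)|^2=t\,|q(-t)|^2/|\omega(-t)|^s$. The Poisson formula for $h^2$ gives
$$|h(z_j)|^2\le\frac1\pi\int_{\mathbb R}\frac{z_j\,|h(i\tau)|^2}{z_j^2+\tau^2}\,d\tau=\frac1\pi\int_0^\infty\frac{\sqrt{x_jt}}{x_j+t}\,\frac{|q(-t)|^2}{|\omega(-t)|^s}\,dt .$$

The weights $1/m_j$ sum to at most one on each interval $[k,k+1]$, and $\sqrt{x_jt}/(x_j+t)\le e^{-|y_j-\ln t|/2}$. Hence
$$\sum_j\frac1{m_j}\frac{\sqrt{x_jt}}{x_j+t}\le1+2\sum_{k\ge0}e^{-k/2}<2\pi,$$
and so
$$\sum_j\frac{|h(z_j)|^2}{m_j}\le2\int_0^\infty\frac{|q(-t)|^2}{|\omega(-t)|^s}\,dt. \tag{22}$$
By (3) and Lemma A.1(b),
$$p(z_j)^2=4x_j|\omega'(x_j)|\prod_{l\ne j}\frac{z_j+z_l}{|z_j-z_l|}\le\frac{x_j|\omega'(x_j)|}{2m_j}\,e^{U(y_j)/2}. \tag{23}$$

Inserting (23) into (22) with $s=1$ proves (a).

For (b), define $q$ by $q(x)/\omega(x)=\sum_jc_j\sqrt{x_j}/(x-x_j)$. Then $\deg q<J$ and $q(x_j)=c_j\sqrt{x_j}\,\omega'(x_j)$. With $s=2$, (23) gives $|h(z_j)|^2\ge4m_j^2e^{-U(y_j)}|c_j|^2$, and (22) proves (b). ∎
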